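# A Realization Theorem for Collective Decision-Making with a Small Informed Minority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franci, Srivastava and Leonard proposed a network of saturated agents as a realization of collective decision-making in animal groups. Without informed agents, the network passes from deadlock to decision through a pitchfork as the social effort grows. We determine what it can do when informed agents, with preferences of unrestricted strength, form a vanishing share of the group. Over any range of efforts $[0,U]$, the Hausdorff limits of the diagrams of group opinion against effort are exactly the compact sets that lie between the outer branches of the pitchfork and contain a connected set spanning the range. To any given accuracy, all of them are obtained on one graph by permuting one list of preferences. The graph is a large, dense small-world graph with sufficiently short local edges and sufficiently few shortcuts. On such graphs, and on compact ranges of effort above the critical value, smooth diagrams are approximated with any number of derivatives, and all equilibria and their stability are accounted for. Every scalar singularity of finite codimension occurs exactly, with a universal unfolding by the preferences.

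## I. Introduction

A honeybee swarm or a fish school can choose between two alternatives although many of its members know nothing about either. Such choices are commonly explained by low-dimensional models whose bifurcation diagrams show when a deadlock breaks and which decisions are then available [2], [3]. A designer of multi-agent systems faces the inverse question: given a diagram, does some network of simple agents produce it?

Franci, Srivastava and Leonard [1] approached this question with a model in which agents average the saturated opinions of their neighbors and one parameter, the social effort, scales all interactions. They proved that the uninformed model has a pitchfork, and they studied its unfolding by informed agents on the complete graph. They left open the effects of the graph topology and of the location of the informed agents.

Gray *et al.* [4] extended the local unfolding to strongly connected graphs, where the first-order influence of an agent is its eigenvector centrality. Fontan and Altafini [5] studied the additional equilibria of the uninformed model. Bizyaeva *et al.* [6] developed a related family of models, for which Xing *et al.* [7] recently established the pitchfork and its unfolding by small inputs on graphons. These works analyze given networks. They do not identify the set of behaviors that networks can have.

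The closest synthesis result that we know is due to Franci and Sepulchre [8]. They realized the hysteresis and winged cusp singularities with sigmoidal circuits, using a negative interconnection for the latter. General realization theorems are known when weights of both signs [9], or the nonlinearity itself [10], can be designed. In our main theorems the sigmoid is given, the graph is undirected, unweighted and random, and only the constant preferences of a small minority are chosen.

This paper makes three contributions. First, we show that on suitable small-world graphs the whole equilibrium problem reduces to one scalar equation, which the preferences can program to any accuracy. Second, we characterize all limiting diagrams of networks with a vanishing informed share, and we show that the location of the informed agents alone can select among them. Third, we realize every scalar singularity of finite codimension exactly. As an application, weighted undirected networks also reproduce the time evolution of scalar population-level models.

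Several ingredients are classical. Opening a positive feedback loop and studying its characteristic follows Angeli and Sontag [11]. Uniqueness of fronts comes from the sliding method of Berestycki and Nirenberg [12]; see [13] for nonlocal equations. The energy and the equal-area rule that we use belong to the theory of Kac interactions [14]. Building a response from a distribution of thresholds goes back to Granovetter [15]. The new step is to turn an arc of mostly uninformed agents into a switch that has no hysteresis and whose threshold is a freely chosen function of the effort.

We formulate the problem in §II and collect standard tools in §III. The realization theorem is proved in §IV. Diagrams are classified in §V, and singularities are treated in §VI. We turn to population-level dynamics in §VII and close in §VIII.

## II. The realization problem

Let $A$ be the nonnegative adjacency matrix of a strongly connected, balanced graph on $N$ agents. Put $d_i=\sum_jA_{ij}$ and $D=\operatorname{diag}(d_i)$. The informed opinion dynamics of [1] are

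$$\dot x=-Dx+uA\,S(x)+\alpha, \tag{1}$$

where $u\ge0$ is the social effort and $S$ acts entrywise. Throughout, $S$ is a fixed smooth odd function with bounded derivatives of all orders, such that

$$S'>0,\qquad S'(0)=1,\qquad S''<0\ \text{ on }(0,\infty),\qquad S(\pm\infty)=\pm1.$$

An example is $\tanh$. We write $y^s(u)$ for the largest root of $y=uS(y)$. It is continuous, vanishes for $u\le1$, and is smooth and strictly increasing for $u>1$. The curves $y=\pm y^s(u)$ are the outer branches of the uninformed pitchfork.

Set $P=D^{-1}A$ and $\pi_i=d_i/\sum_jd_j$, so that $\pi^TP=\pi^T$. We call $a_i=\alpha_i/d_i$ the *preference* of agent $i$. The agent is *informed* if $a_i\ne0$, and the *informed share* is $\sum_{a_i\neq0}\pi_i$. The equilibria solve $x=uPS(x)+a$.

The *group opinion* is the mean perceived opinion

$$y=u\,\pi^TS(x).$$

At an equilibrium it equals $\pi^Tx-\pi^Ta$, the weighted mean opinion up to a fixed offset. The *decision diagram* is the set of pairs $(y,u)$ given by all equilibria.

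We use a dense version of the small-world graph [16], [17]. Agent $i$ sits at $\xi_i=i/N$ on the circle $\mathbb T=\mathbb R/\mathbb Z$. Two agents at distance at most $r$ are joined, and every other pair is joined independently with probability $p$. All edges have weight one. We replace $p$ by the parameter

$$w=p/\bar d,\qquad \bar d=p+2r(1-p),$$

which for small $r$ is essentially the fraction of edges that are shortcuts.

A statement holds **on small worlds** if, for every sufficiently small $w>0$, there is $r_0>0$ such that for each $r\in(0,r_0)$ its probability tends to one as $N\to\infty$.

## III. A review of unfolding and continuation

### A. Singularities of finite codimension

Two germs $g$ and $\tilde g$ are *strongly equivalent* if $\tilde g(y,u)=e(y,u)\,g(Y(y,u),u)$, where $e>0$, $Y_y>0$ and $Y$ preserves the base point. We need two facts from [18, Chs. II–III].

If $g$ has finite codimension, there is an $n$ with the following property. Every germ with the same $n$-jet as $g$ is strongly equivalent to $g$, and its tangent space contains all germs with zero $n$-jet.

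An unfolding is universal if its parameter derivatives form a basis of a complement of the tangent space. Hence, if the $n$-jets of the parameter derivatives span the space of all $n$-jets, a subset of the parameters gives a universal unfolding.

### B. Continuation of fixed points

Let $C\subset\mathbb R^N$ be compact and convex, and let $\Psi:C\times[0,U]\to C$ be continuous. Browder's theorem [19] states that $\{(x,u):\Psi(x,u)=x\}$ has a connected component that meets both $u=0$ and $u=U$.

## IV. Realization on small-world networks

Fix $\mathcal I=[u_1,u_2]$ with $1<u_1<u_2$, and let $B=[-u_2,u_2]\times\mathcal I$. Every decision diagram over $\mathcal I$ lies in $B$. A function $F(y,u)$ is *admissible* if, on a neighborhood of $B$, it is smooth and satisfies

$$F_y\ge0,\qquad |F(y,u)|\le y^s(u). \tag{2}$$

Lemma 8 will show that the first condition does not restrict the shape of the diagram.

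**Theorem 1 (*Realization*).** *Let $F$ be admissible, $k\in\mathbb N$ and $\varepsilon>0$. On small worlds there are preferences, with fewer than $\varepsilon N$ informed agents, and smooth maps $X:B\to\mathbb R^N$ and $G:B\to\mathbb R$ for which the following hold.*

*(i) $\|G-(-y+F)\|_{C^k(B)}<\varepsilon$.*

*(ii) $-X+uPS(X)+a=wG\mathbf 1_N$, and $X_y\neq0$.*

*(iii) For each $u\in\mathcal I$, the map $y\mapsto X(y,u)$ is a bijection from the zeros of $G(\cdot,u)$ onto the set of all equilibria of (1). The equilibrium $X(y,u)$ has group opinion $y$.*

*(iv) At this equilibrium the Jacobian has real spectrum. Its largest eigenvalue has the sign of $G_y(y,u)$, and the others are negative.*

*The preferences can be chosen before the shortcuts are drawn, from a finite set independent of $N$.*

At a singular equilibrium, (iv) and the Perron–Frobenius theorem show that the left null vector is positive. Thus $\mathbf 1_N$ is complementary to the range of the linearization, and (ii) says that $G$ is a Lyapunov–Schmidt reduction. Here the reduction is valid globally.

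The proof occupies the rest of this section. We first analyze one front in a continuum of agents and use it as a switch. We then assemble many switches around the circle and pass to the finite graph.

### A. Analysis of a single front

Let $J=\frac12\mathbb 1_{[-1,1]}$ and $\ell>0$. Let $f:[-1,1]\to(-1,1)$ be smooth with $f'>0$. We seek a measurable $s:\mathbb R\to[-1,1]$ such that

$$s=1\ \text{ on }(-\infty,0],\qquad s=f(J*s)\ \text{ on }(0,\ell),\qquad s=-1\ \text{ on }[\ell,\infty). \tag{3}$$

**Lemma 2 (*Front between two walls*).**

*(i) Problem (3) has exactly one solution.*

*(ii) With $h=f'(J*s)$, the operator $K\varphi=\sqrt h\,J*(\sqrt h\,\varphi)$ on $L^2(0,\ell)$ has norm less than one.*

*(iii) Let $\mathcal M$ be the set of maximizers on $[-1,1]$ of $\Phi(t)=\int_0^t(f(\tau)-\tau)\,d\tau$. Then $\ell^{-1}\int_0^\ell\operatorname{dist}(s,\mathcal M)\,d\xi\to0$ as $\ell\to\infty$.*

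**Proof.** *Existence.* Define $V$ on $[f(-1),f(1)]$ by $V'(t)=f^{-1}(t)-t$ and $\min V=0$. Consider

$$E(s)=\int_0^\ell V(s)\,d\xi+\frac14\iint_{\mathbb R^2}J(\xi-\xi')\big(s(\xi)-s(\xi')\big)^2\,d\xi\,d\xi'$$

on the functions with the exterior values in (3) and with values in $[f(-1),f(1)]$ on $(0,\ell)$. This set is convex and weakly compact in $L^2(0,\ell)$. Expanding the square writes $E$ as the continuous convex functional $\int_0^\ell(V(s)+s^2/2)$ plus a weakly continuous one. Hence a minimizer $s$ exists.

Let $\tilde s=f(J*s)$ on $(0,\ell)$. The derivative of $E$ in the direction $\tilde s-s$ is nonnegative, that is,

$$\int_0^\ell\big(f^{-1}(s)-f^{-1}(\tilde s)\big)(\tilde s-s)\,d\xi\ge0.$$

Since $f^{-1}$ is strictly increasing, $s=\tilde s$.

*Uniqueness.* Let $s$ and $\tilde s$ be solutions. For $\tau>0$ put $\Delta_\tau=s-\tilde s(\cdot+\tau)$. This function is nonnegative outside $(0,\ell-\tau)$. Inside that interval it has the sign of $J*\Delta_\tau$, which is jointly continuous in $(\xi,\tau)$. Therefore

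$$\Theta=\{\tau>0:\Delta_\tau\ge0\}$$

is closed in $(0,\infty)$ and contains $[\ell,\infty)$.

Let $\tau\in\Theta$ with $\tau\le\ell$, and suppose that $J*\Delta_\tau$ has a smallest zero $\xi_0$ in $[0,\ell-\tau]$. Then $\Delta_\tau>0$ immediately to the left of $\xi_0$. For $\xi_0>0$ this follows from minimality, and for $\xi_0=0$ from $s=1>\tilde s(\cdot+\tau)$ on $(-\tau,0)$. This contradicts $J*\Delta_\tau(\xi_0)=0$.

So $J*\Delta_\tau>0$ on $[0,\ell-\tau]$, and $\Theta$ is open. Hence $\Theta=(0,\infty)$. Letting $\tau\to0$ gives $s\ge\tilde s$, and exchanging the two solutions proves (i). Taking $\tilde s=s$ shows that $s$ is nonincreasing.

*Nondegeneracy.* Put $\psi=-(J*s)'\ge0$. The function $s$ is Lipschitz on $(0,\ell)$, where $-s'=h\psi$, and it has downward jumps $c_0,c_\ell>0$ at the endpoints. Thus

$$\psi=J*(h\psi\mathbb 1_{(0,\ell)})+c_0J+c_\ell J(\cdot-\ell). \tag{4}$$

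The operator $K$ is compact and self-adjoint with a nonnegative kernel, so $\|K\|$ is an eigenvalue with an eigenfunction $\varphi\ge0$. By the eigenvalue equation, $\varphi$ is continuous and its zero set is open. Hence $\varphi>0$. Pairing (4) with $\sqrt h\,\varphi$ gives

$$(1-\|K\|)\,\langle\varphi,\sqrt h\,\psi\rangle>0,$$

which proves (ii).

*Long intervals.* A competitor that is constant on $(0,\ell)$ and equal to a zero of $V$ has energy bounded independently of $\ell$. So $\ell^{-1}\int_0^\ell V(s)\to0$, and it remains to show that $V^{-1}(0)=\mathcal M$.

The signs of $V'$ and $\Phi'$ at the endpoints show that the minimizers of $V$ and the maximizers of $\Phi$ are interior points. They are therefore fixed points of $f$. For two fixed points $t_1,t_2$ we have $\int_{t_1}^{t_2}(f+f^{-1})=t_2^2-t_1^2$. Thus $V+\Phi$ is constant on the set of fixed points, and (iii) follows. $\square$

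### B. A switch with a programmable threshold

A *composition* is a finitely supported probability measure $\nu$ on $[-\infty,\infty]$. It describes the preferences present at one location. Infinite preferences will later be replaced by large finite ones. Put

$$T_\nu(z)=\int S(z+a)\,d\nu(a).$$

If $\nu(\mathbb R)>0$, $u>0$ and $0<w<1$, then Lemma 2 applies to

$$f(t)=T_\nu\big(u(1-w)t+wy\big). \tag{5}$$

With $s$ the solution of (3), define

$$H_\nu(y,u)=\frac{u}{\ell+2}\int_0^\ell s\,d\xi .$$

The linearization of (3) on $C[0,\ell]$ is the identity minus a compact operator, and it is injective by Lemma 2(ii). The implicit function theorem therefore shows that $H_\nu$ is smooth.

For a finitely supported positive measure $\mu$ on $\mathbb R$, of mass $|\mu|$, and for $u>1$, let

$$\theta_\mu(u)=-\frac{u}{2y^s(u)}\int\!\!\int_{-y^s(u)}^{y^s(u)}S(z+a)\,dz\,d\mu(a).$$

**Lemma 3 (*Switching*).** *Let $\nu=(1-w|\mu|)\delta_0+w\mu$. If $u>1$ and $y\ne\theta_\mu(u)$, then*

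$$\lim_{w\to0}\ \limsup_{\ell\to\infty}\ \big|H_\nu(y,u)-y^s(u)\operatorname{sgn}(y-\theta_\mu(u))\big|=0 .$$

**Proof.** Write $f_w$ for (5) and $\Phi_w$ for the corresponding function in Lemma 2. Since $f_0(t)=S(ut)$, the function $\Phi_0$ is even and its maximizers are $\pm t_0$, where $t_0=y^s(u)/u=S(ut_0)$. Moreover,

$$\partial_wf_w(t)\big|_{w=0}=S'(ut)(y-ut)-|\mu|S(ut)+\int S(ut+a)\,d\mu(a).$$

Odd terms do not contribute to the integral of this expression over $[-t_0,t_0]$, which equals

$$\Lambda=\frac{2t_0}{u}\big(y-\theta_\mu(u)\big).$$

Suppose that $\Lambda>0$. Maximizers $t_w$ of $\Phi_w$ can accumulate only at $\pm t_0$. If $t_w\to-t_0$ along a sequence, then

$$\Phi_w(-t_w)-\Phi_w(t_w)=\int_{t_w}^{-t_w}(f_w-f_0)\,dt=w(\Lambda+o(1))>0,$$

which is impossible. So all maximizers tend to $t_0$. In the same way they tend to $-t_0$ if $\Lambda<0$. Lemma 2(iii) completes the proof. $\square$

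The preferences are constants, but the threshold can depend on the effort in an essentially arbitrary way.

**Lemma 4 (*Thresholds are dense*).** *For every compact interval $\mathcal I'\subset(1,\infty)$, the functions $\theta_\mu$ are dense in $C(\mathcal I')$.*

**Proof.** Use $Y=y^s(u)$ as a coordinate, and let $\chi_a(Y)=\int_{-Y}^YS(z+a)\,dz$. Since $\chi_{-a}=-\chi_a$, the positive combinations of these functions fill their linear span. It suffices to prove that this span is dense.

Let a signed measure $\sigma$ on $y^s(\mathcal I')\subset(0,\infty)$ annihilate every $\chi_a$. Differentiating twice in $a$ gives $S'*\tilde\sigma=0$, where $\tilde\sigma$ is the odd extension of $\sigma$. The function $S'$ is integrable with integral $2$, so its Fourier transform is nonzero near the origin. The Fourier transform of $\tilde\sigma$ therefore vanishes near the origin. It is entire, because $\tilde\sigma$ has compact support. Hence $\sigma=0$, and the Hahn–Banach theorem gives the claim. $\square$

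### C. Assembling switches on the circle

A *block* with parameters $(\nu,\ell,\lambda,c)$ consists of three consecutive arcs of lengths $r$, $\ell r$ and $r$, with respective compositions

$$\lambda\delta_{+\infty}+\kappa,\qquad\lambda\nu+\kappa,\qquad\lambda\delta_{-\infty}+\kappa .$$

Here $\nu(\mathbb R)>0$, $\frac12\le\lambda\le1$, and

$$\kappa=\frac{1-\lambda+b}{2}\,\delta_{+\infty}+\frac{1-\lambda-b}{2}\,\delta_{-\infty},\qquad b=\frac{wc}{1-w},\qquad |b|\le1-\lambda.$$

The two outer arcs are the *walls*. A *layout* consists of finitely many disjoint blocks, with composition $\delta_{+\infty}$ on the rest of $\mathbb T$. We write $\nu_\xi$ for the composition at $\xi$. The *informed mass* of the layout is $\int(1-\nu_\xi(\{0\}))\,d\xi$.

Let $J_r=r^{-1}J(\cdot/r)$. Treating $y$ as an external input, consider

$$z=u(1-w)\,J_r*s+wy,\qquad s(\xi)=T_{\nu_\xi}(z(\xi)). \tag{6}$$

On a block write $s=\lambda\hat s+b$. Then $\hat s=\pm1$ on the walls, and on the middle arc

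$$\hat s=T_\nu\big(\lambda u(1-w)\,J_r*\hat s+w(y+uc)\big).$$

After rescaling by $r$, this is problem (3), (5) with $(y,u)$ replaced by $(y+uc,\lambda u)$. The walls decouple the blocks, so Lemma 2 has three consequences.

- Equation (6) has a unique solution.
- With $h=u(1-w)T'_{\nu_\xi}(z)$, the operator $K_\infty\varphi=\sqrt h\,J_r*(\sqrt h\,\varphi)$ on $L^2(\mathbb T)$ is a direct sum of operators from Lemma 2 and a zero operator. Hence $\|K_\infty\|<1$.
- The mean of $us$ over a block is

$$H_\nu(y+uc,\lambda u)+ub. \tag{7}$$

We call $R(y,u)=u\int_{\mathbb T}s\,d\xi$ the *response* of the layout.

For §VI we also need adjustable preferences. Give each block a label $j\in\{0,\dots,m\}$, and add $w\beta_j$ to all preferences in the blocks labeled $j$, with $\beta_0=0$. This replaces $y$ by $y+\beta_j$ in (7). Theorem 1 uses only the case $m=0$.

**Proposition 5 (*Synthesis of a response*).** *Let $F_0,\dots,F_m$ be admissible, and let $\gamma_0,\dots,\gamma_m>0$ have sum one. There is $\bar\beta>0$ with the following property. Given $k$ and $\varepsilon>0$, for all sufficiently small $w$ and then all sufficiently small $r$, there is a layout such that*

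$$\Big\|R(y,u,\beta)-\sum_{j=0}^m\gamma_jF_j(y+\beta_j,u)\Big\|_{C^k(B\times[-\bar\beta,\bar\beta]^m)}<\varepsilon .$$

*At $\beta=0$ its informed mass is less than $\varepsilon$. Its blocks are consecutive, and as $r\to0$ their common length tends to zero while those labeled $j$ have total length tending to $\gamma_j$.*

**Proof.** Choose a closed rectangle $B'\subset\mathbb R\times(1,\infty)$, with $B$ in its interior, near which every $F_j$ is smooth and satisfies (2). Choose $\bar\beta$ so that $B_1=[-u_2-\bar\beta,u_2+\bar\beta]\times\mathcal I$ also lies in the interior of $B'$.

*Step 1: smoothing.* Let $0<\eta<\min(\varepsilon,1)/4$. Let $\varrho(c,\lambda)$ be a smooth probability density, even in $c$, with compact support in $(-\eta,\eta)\times(1-\eta,1)$. For small $\eta$ and $(y,u)\in B_1$, define

$$
\begin{aligned}
\mathcal AH(y,u)&=\iint H(y+uc,\lambda u)\,\varrho(c,\lambda)\,dc\,d\lambda\\
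&=u^{-2}\iint_{B'}H(y',u')\,\varrho\Big(\frac{y'-y}{u},\frac{u'}u\Big)\,dy'\,du' .
\end{aligned}
$$

By the first expression we can fix $\eta$ so that $\|\mathcal AF_j-F_j\|_{C^k(B_1)}<\varepsilon/4$ for all $j$. The second expression then gives a constant $C$ such that

$$\|\mathcal AH\|_{C^k(B_1)}\le C\|H\|_{L^1(B')}. \tag{8}$$

*Step 2: approximation by switches.* With the convention $\operatorname{sgn}0=1$, the bound in (2) gives

$$F_j=\frac{y^s(u)}2\int_{-1}^1\operatorname{sgn}\Big(\frac{F_j}{y^s(u)}-\tau\Big)\,d\tau,$$

and the Riemann sums of this integral converge uniformly. Each integrand is nondecreasing in $y$. Almost everywhere on $B'$ it therefore equals $\operatorname{sgn}(y-\vartheta(u))$ for a bounded measurable $\vartheta$. By Lemma 4, $\vartheta$ is an $L^1$ limit of functions $\theta_\mu$. Hence there are measures $\mu_{jq}$, $1\le q\le M$, such that

$$\Big\|F_j-\frac1M\sum_qy^s(u)\operatorname{sgn}\big(y-\theta_{\mu_{jq}}(u)\big)\Big\|_{L^1(B')}<\frac{\varepsilon}{8C}.$$

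Put $\nu_{jq}=(1-w|\mu_{jq}|)\delta_0+w\mu_{jq}$. The functions in Lemma 3 are uniformly bounded on $B'$. Applying the reverse Fatou lemma in $\ell$ and dominated convergence in $w$, we find for every sufficiently small $w$ an integer $\ell>2/\eta$ such that

$$\Big\|F_j-\frac1M\sum_qH_{\nu_{jq}}\Big\|_{L^1(B')}<\frac{\varepsilon}{4C}\qquad\text{for all }j. \tag{9}$$

We also take $w$ small enough that $w|\mu_{jq}|<\eta$ and that $|b|\le1-\lambda$ on the support of $\varrho$. From now on $w$ and $\ell$ are fixed.

*Step 3: many blocks.* Take a sequence of tuples $(j,q,c,\lambda)$ that is equidistributed for the probability law $\gamma_jM^{-1}\varrho(c,\lambda)\,dc\,d\lambda$ and lies in its support. Use its first $\lfloor1/((\ell+2)r)\rfloor$ terms to form consecutive blocks $(\nu_{jq},\ell,\lambda,c)$ with label $j$.

The contribution (7) depends continuously on $(c,\lambda)$ in the $C^k$ norm, and $b$ has mean zero. Therefore, as $r\to0$,

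$$R\longrightarrow\sum_j\frac{\gamma_j}M\sum_q\mathcal AH_{\nu_{jq}}(y+\beta_j,u)\qquad\text{in }C^k.$$

By Step 1 and (9), this limit is within $\varepsilon/2$ of the target. The walls, the measures $\kappa$ and the measures $w\mu_{jq}$ each contribute at most $\eta$ to the informed mass. The unused arc contributes $o(1)$. $\square$

### D. Passage to a finite network

Fix $w$, $r$ and a layout. Assign each agent one of the finitely many preference values in the layout, in such a way that the empirical distribution of positions and values converges weakly to $d\xi\,\nu_\xi(da)$. This is achieved by interleaving the values on each arc in the prescribed proportions. Replace $\pm\infty$ by $\pm v$ and add the shifts $w\beta_j$. Call the resulting vector $a$.

Let $(J_N)_{ij}=N^{-1}J_r(\xi_i-\xi_j)$, and let $\|\cdot\|$ be the Euclidean operator norm. Consider matrices $Q$ and probability vectors $\pi$ that satisfy

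$$\max_{i,j}|Q_{ij}|=O(1/N),\qquad\|Q-(1-w)J_N\|\to0,\qquad\max_i|N\pi_i-1|\to0 . \tag{10}$$

The finite counterpart of (6) is

$$X=uQS(X)+wy\mathbf 1_N+a. \tag{11}$$

For a solution $X$, write $\Sigma=\operatorname{diag}(uS'(X_i))$.

**Lemma 6 (*Finite networks*).** *Let $N\to\infty$ and $v\to\infty$ along any sequence for which (10) holds. There is $\rho<1$ such that, for all sufficiently late terms and all $(y,u,\beta)\in B\times[-\bar\beta,\bar\beta]^m$, equation (11) has exactly one solution, and*

$$\|\Sigma^{1/2}Q\Sigma^{1/2}\|\le\rho. \tag{12}$$

*The solution is smooth in the parameters, and $R_N=u\pi^TS(X)$ converges to $R$ in $C^k$ for every $k$.*

**Proof.** *Limits of solutions.* Take arbitrary solutions along a subsequence on which the parameters converge. Define

$$z_N(\xi)=\frac{u(1-w)}N\sum_jJ_r(\xi-\xi_j)S(X_j)+wy .$$

By (10),

$$\frac1N\sum_i\big|X_i-a_i-z_N(\xi_i)\big|^2\to0.$$

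The functions $z_N$ are uniformly bounded and satisfy $|z_N(\xi)-z_N(\xi')|\le C(|\xi-\xi'|+1/N)$. A further subsequence therefore converges uniformly to a continuous function $z$.

The functions $S$ and $S'$ are Lipschitz. Also $S(\cdot\pm v)\to\pm1$ and $S'(\cdot\pm v)\to0$ locally uniformly. Hence, weakly as measures,

$$\frac1N\sum_jS(X_j)\delta_{\xi_j}\to T_{\nu_\xi}(z)\,d\xi,\qquad\frac1N\sum_jS'(X_j)\delta_{\xi_j}\to T'_{\nu_\xi}(z)\,d\xi, \tag{13}$$

where $\nu_\xi$ includes the limiting shifts. The first limit shows that $z$ is the solution of (6). It also shows that $u\pi^TS(X)$ tends to the value of $R$ at the limiting parameters.

*The spectral bound.* Let $K_N=(1-w)\Sigma^{1/2}J_N\Sigma^{1/2}$, a symmetric matrix. The trace of $K_N^{2n}$ is $(u(1-w))^{2n}$ times the integral of a cyclic product of $2n$ kernels $J_r$ against the $2n$-fold product of the second measure in (13). The integrand is bounded and continuous almost everywhere. Therefore

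$$\limsup\|K_N\|\le\lim\big(\operatorname{tr}K_N^{2n}\big)^{1/(2n)}=\big(\operatorname{tr}K_\infty^{2n}\big)^{1/(2n)}.$$

Since $K_\infty$ is Hilbert–Schmidt, the right side tends to $\|K_\infty\|<1$ as $n\to\infty$. By (10), $\|\Sigma^{1/2}Q\Sigma^{1/2}-K_N\|\to0$. The solutions were arbitrary and the parameter set is compact. Thus, for some $\rho<1$, the bound (12) eventually holds at every solution for every parameter.

*Uniqueness.* The map $X\mapsto X-uQS(X)-wy\mathbf 1_N-a$ is a bounded perturbation of the identity, so it has Brouwer degree one. By (12), its Jacobian determinant $\det(I_N-Q\Sigma)$ is positive at every zero. It therefore has exactly one zero, which depends smoothly on the parameters. The first step now gives $R_N\to R$ uniformly.

*Derivatives.* We have

$$(I_N-Q\Sigma)^{-1}=I_N+Q\Sigma^{1/2}\big(I_N-\Sigma^{1/2}Q\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.$$

By (10), $\|Q\zeta\|_\infty\le CN^{-1/2}\|\zeta\|_2$ for all $\zeta\in\mathbb R^N$. With (12), this bounds the inverse in the maximum norm, uniformly in $N$ and $v$. Repeated differentiation of (11) then bounds every parameter derivative of $X$ of positive order in that norm. So $R_N$ is bounded in $C^{k+1}$, and the Arzelà–Ascoli theorem gives convergence in $C^k$. $\square$

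### E. Closing the loop

**Proof of Theorem 1.** On the small-world graph put $Q=P-w\mathbf 1_N\pi^T$. We have

$$\frac{\mathbb EA+I_N}{\bar dN}=(1-w)J_N+\frac wN\mathbf 1_N\mathbf 1_N^T .$$

With probability tending to one,

$$\max_i|d_i-\bar dN|\le N^{4/5},\qquad\|A-\mathbb EA\|\le N^{4/5}.$$

The first bound follows from Hoeffding's inequality. The second follows from $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(N^3)$ and Markov's inequality. Together they imply (10).

Take the layout of Proposition 5 with $m=0$ and accuracy $\varepsilon/2$. Because Lemma 6 holds along every sequence, one fixed $v$ gives uniqueness, (12) and $\|R_N-R\|_{C^k}<\varepsilon/2$ for all large $N$ and all graphs that obey the two bounds. Set $G=-y+R_N$. This proves (i).

The identity in (ii) is a rearrangement of (11). Also,

$$X_y=w(I_N-Q\Sigma)^{-1}\mathbf 1_N\ne0.$$

By (ii), every zero of $G$ gives an equilibrium with group opinion $y$. Conversely, an equilibrium with group opinion $y$ satisfies $|y|<u_2$ and solves (11), so it equals $X(y,u)$. This proves (iii).

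The Jacobian $-D+A\Sigma$ is similar to the symmetric matrix

$$-D\big(I_N-\Sigma^{1/2}Q\Sigma^{1/2}\big)+\frac{w}{\sum_id_i}\,\Sigma^{1/2}dd^T\Sigma^{1/2},$$

where $d=(d_i)$. The first term is symmetric, and it is negative definite because $\Sigma^{1/2}Q\Sigma^{1/2}$ has spectral radius less than one. The second term has rank one. Hence at least $N-1$ eigenvalues are negative. Since $G_y=-1+\pi^T\Sigma X_y$, the matrix determinant lemma gives

$$\det(D-A\Sigma)=-G_y\,\det D\,\det(I_N-Q\Sigma).$$

So the largest eigenvalue has the sign of $G_y$, which proves (iv). $\square$

The same proof applies for every $m$. It then gives a family $G(y,u,\beta)$ that is $C^k$-close to $-y+\sum_j\gamma_jF_j(y+\beta_j,u)$.

## V. Classification of decision diagrams

Fix $U>1$ and restrict all diagrams to $0\le u\le U$. Call a compact set $\Gamma\subset\mathbb R\times[0,U]$ *feasible* if

- $|y|\le y^s(u)$ for all $(y,u)\in\Gamma$, and
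- some connected subset of $\Gamma$ meets both $u=0$ and $u=U$.

**Theorem 7 (*Classification*).** *The Hausdorff limits of decision diagrams of networks with vanishing informed share are exactly the feasible sets. More precisely:*

*(i) For any sequence of strongly connected balanced networks whose informed shares tend to zero, every Hausdorff limit of their diagrams is feasible.*

*(ii) Let $\varepsilon>0$. On small worlds there is one preference vector $a$, with fewer than $\varepsilon N$ nonzero entries, such that every feasible set is within Hausdorff distance $\varepsilon$ of the diagram produced by some permutation of $a$.*

The topology is essential in (ii). On the complete graph, every uninformed agent satisfies $x_i=y+O(1/N)$ at equilibrium. An informed share $\varepsilon$ then forces $|y-uS(y)|\le2U\varepsilon+O(1/N)$, so the diagram stays near the pitchfork.

We first show that every bifurcation problem that points inward near the outer branches has an admissible form.

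**Lemma 8 (*Admissible form*).** *Let $g$ be smooth near $B$, and let $0<\eta_0<1$. Suppose that $yg(y,u)<0$ on $B$ whenever $|y|\ge\eta_0y^s(u)$. Then there is an admissible $F$, satisfying (2) strictly, such that $-y+F=eg$. Here $e$ is smooth, positive, and constant on $|y|\le\eta_0y^s(u)$.*

**Proof.** The sign condition persists on a slightly larger rectangle. Choose a smooth odd function $\phi$ with $\phi'>0$ and $\sup\phi<1$, such that $\phi(t)=t$ on $[0,\eta_0]$ and $\phi(t)\le t$ for $t\ge0$. For small $\tau>0$, the function

$$F=y^s(u)\,\phi\big(y/y^s(u)\big)+\tau g$$

satisfies (2) strictly on that rectangle. The difference $y^s\phi(y/y^s)-y$ vanishes for $|y|\le\eta_0y^s$. Elsewhere $g\neq0$, and the difference is zero or has the sign of $g$. This gives $e$. $\square$

**Proof of Theorem 7.**

*Necessity.* Let the informed share be $\varepsilon$. At an equilibrium put $\omega=\pi^T|S(x)|$. Every uninformed agent satisfies $|S(x_i)|\le S(u(P|S(x)|)_i)$. The concavity of $S$ on $[0,\infty)$ and the identity $\pi^TP=\pi^T$ give

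$$\omega\le\varepsilon+S(u\omega),\qquad|y|\le u\omega. \tag{14}$$

In the limit $u\omega\le uS(u\omega)$, and hence $|y|\le y^s(u)$.

Browder's theorem, applied to $x\mapsto uPS(x)+a$ on $a+[-U,U]^N$, shows that each diagram contains a compact connected set spanning $[0,U]$. A subsequence of these sets converges in the Hausdorff metric. Its limit is connected and spans $[0,U]$. This proves (i).

*Approximation of one set.* Let $\Gamma$ be feasible and $0<\varepsilon<1$. It suffices to obtain the distance bound $(U+3)\varepsilon$. Take $u_2=U$, and choose $u_1\in(1,U)$ with $y^s(u_1)<\varepsilon$.

If the informed share is small enough, (14) confines the diagram over $[0,u_1]$ to $|y|\le2\varepsilon$. The diagram and $\Gamma$ both have a point over every $u$. Their parts over $[0,u_1]$ are thus within $3\varepsilon$ of each other.

Now let

$$\Gamma'=\{((1-\varepsilon)y,u):(y,u)\in\Gamma,\ u\in\mathcal I\}.$$

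A compact connected set joining two opposite sides of a rectangle meets every path joining the other two sides. So $\Gamma'$ separates the sides $y=U$ and $y=-U$ of $B$. Let $\Omega$ be the component of $B\setminus\Gamma'$ that contains the side $y=U$. Define $g_0=-\operatorname{dist}(\cdot,\Gamma')$ on $\Omega$ and $g_0=\operatorname{dist}(\cdot,\Gamma')$ elsewhere. This function is continuous, has zero set $\Gamma'$, and satisfies the sign condition of Lemma 8 with $\eta_0=1-\varepsilon/2$.

Choose a finite $\varepsilon$-net in $\Gamma'$. Since $g_0$ vanishes on the net, there are smooth functions $g$, arbitrarily close to $g_0$ on $B$, that take both signs in $B$ within distance $\varepsilon$ of each net point. Take $g$ so close that the sign condition persists and $g\ne0$ wherever $\operatorname{dist}(\cdot,\Gamma')\ge\varepsilon$.

Let $F$ be given by Lemma 8. There is a margin $\delta>0$ such that every continuous function within $\delta$ of $-y+F$ has its zero set within Hausdorff distance $2\varepsilon$ of $\Gamma'$. Theorem 1 now gives the required approximation of $\Gamma$.

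*One list of preferences.* The feasible sets form a totally bounded family in the Hausdorff metric. It is therefore enough to treat finitely many sets $\Gamma_1,\dots,\Gamma_M$. Let $\delta<\varepsilon$ be smaller than all their margins and than the informed share required above. Choose $\varepsilon'>0$ with $(6UM+2)\varepsilon'<\delta$.

For common values of $w$ and $r$, Proposition 5 gives $M$ layouts whose errors and informed masses are less than $\varepsilon'$. Let $\sigma_j$ be the total distribution of the nonzero preferences in layout $j$.

In layout $j$, remove at least two consecutive blocks of total length $L\in[2M\varepsilon',3M\varepsilon']$. This is possible for small $r$. Put in their place one block with $\lambda=1$ and $c=0$. Its nonzero preferences are to be those just removed together with $\sum_{j'\ne j}\sigma_{j'}$. Such a block exists, because the removed walls supply enough mass at $\pm\infty$ for the two new walls, and the total informed mass to be placed is less than $M\varepsilon'<L$.

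The response changes by at most $2UL\le6UM\varepsilon'$. All the new layouts have the same total distribution $\sum_j\sigma_j$ of nonzero preferences. After the values of $o(N)$ agents are changed, their discretizations are permutations of one vector. Such changes preserve the hypotheses of Lemma 6. That lemma, with a common $v$, and the argument of §IV-E give reductions within $\delta$ of the respective targets. This proves (ii).

Finally, $\pi_i=(1+o(1))/N$ on small worlds, so (ii) shows that every feasible set is a limit of the kind considered in (i). $\square$

## VI. Realization of organizing centers

The Jacobian of (1) is irreducible with nonnegative off-diagonal entries, so its dominant eigenvalue is real and simple. Every bifurcation at which a stable equilibrium appears or loses stability is therefore described by a scalar problem. The next theorem shows that no scalar problem of finite codimension is excluded.

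**Theorem 9 (*Organizing centers*).** *Let $u^*>1$, $|y^*|<y^s(u^*)$ and $\varepsilon>0$. Let $g$ be a germ of finite codimension at $(y^*,u^*)$, with $g=g_y=0$ there. On small worlds there are preferences, supported on a set of fewer than $\varepsilon N$ agents, for which (1) has an equilibrium at $(y^*,u^*)$ whose Lyapunov–Schmidt reduction is strongly equivalent to $g$. Varying the preferences on this set in suitable directions gives a universal unfolding. These preferences may depend on the shortcuts.*

**Proof.** We may assume $\varepsilon<1$. Choose $\mathcal I$ with $u^*$ in its interior. Using a cutoff, extend $g$ so that it equals $-y$ outside a small neighborhood of $(y^*,u^*)$. Lemma 8 gives a function $F$, satisfying (2) strictly, with $-y+F=\tau g$ near that point. Let $n$ be as in §III-A.

Put $\psi_1=0$. Choose polynomials $\psi_2,\dots,\psi_m$ such that the $n$-jets of their $y$-derivatives span the space of $n$-jets at $(y^*,u^*)$. For $j\ge1$ set $\gamma_j=\varepsilon/(2m)$ and $F_j=F+\psi_j$, and set

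$$\gamma_0=1-\frac\varepsilon2,\qquad F_0=F-\frac1{\gamma_0}\sum_{j\ge1}\gamma_j\psi_j .$$

After the $\psi_j$ are scaled down, all the $F_j$ are admissible. The family

$$G_\infty(y,u,\beta)=-y+\sum_j\gamma_jF_j(y+\beta_j,u)$$

has germ $\tau g$ at $\beta=0$. Its parameter derivatives there are $\gamma_j(F_y+\partial_y\psi_j)$, whose $n$-jets span the jet space. Thus the map from $\beta$ to the $n$-jet of $G_\infty$ at $(y^*,u^*)$ is a submersion at zero.

By the inverse function theorem, every map sufficiently $C^1$-close to this one takes the $n$-jet of $\tau g$ as its value at some small $\beta^*$, and is a submersion there. Proposition 5 and §IV-E, with $k=n+1$, provide a network reduction $G(y,u,\beta)$ whose jet map is this close. They also keep the number of informed or adjustable agents below $\varepsilon N$. Both conclusions now follow from §III-A, applied at $\beta^*$. $\square$

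In particular, the winged cusp $-y^3-(u-u^*)^2$ of [8] and its universal unfolding occur in networks whose interactions are all positive, equal and reciprocal.

## VII. Population-level models

The preceding results concern steady states. If edge weights are allowed, the same construction also reproduces the time evolution of a scalar model.

**Corollary 10 (*Population-level dynamics*).** *Let $F$ be admissible, and let $t_1,\varepsilon>0$. There are a connected weighted undirected network, in which a fraction less than $\varepsilon$ of the agents is informed, and a time scale $n$ with the following property. Let $u\in\mathcal I$, and let all opinions start at $y_0\in[-u_2,u_2]$. For $0\le t\le t_1$, the arithmetic mean of the opinions at time $nt$ is within $\varepsilon$ of the solution at time $t$ of*

$$\dot y=-y+F(y,u),\qquad y(0)=y_0 .$$

**Proof.** Choose a smooth nondecreasing function $\chi$ that equals $S^{-1}$ on $[-S(u_2),S(u_2)]$ and whose range is only slightly larger than $[-u_2,u_2]$. Then $\hat F(y,u)=F(\chi(y/u),u)$ is admissible, and $\hat F(uS(y),u)=F(y,u)$ on $B$.

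Take the ring of $N$ agents without shortcuts, with transition matrix $P_0$. Then $Q=(1-w)P_0$ and $\pi=\mathbf 1_N/N$ satisfy (10). By Proposition 5 and Lemma 6, we can fix this ring and its preferences so that $R_N$ is as close to $\hat F$ as we wish.

Scale the ring edges so that each ring agent has degree $(1-w)/(wN)$. Add $n$ uninformed agents, and join each of them to every ring agent with weight $1/(nN)$. The new agents keep a common opinion $y\in[-u_2,u_2]$, and (1) becomes

$$n\dot y=-y+u\pi^TS(x),\qquad wN\dot x=-x+uQS(x)+wuS(y)\mathbf 1_N+a .$$

For frozen $(y,u)$, the second system is cooperative and has a unique equilibrium, which is exponentially stable by (12). The trajectories from the lowest and highest corners of a large invariant cube are monotone in time, so both converge to this equilibrium. By comparison, all trajectories in the cube do. By compactness, the convergence is exponential uniformly in $(y,u)$.

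These are the hypotheses of Tikhonov's theorem [20, Ch. 11]. As $n\to\infty$, the function $y(nt)$ therefore converges to the solution of $\dot y=-y+R_N(uS(y),u)$, uniformly in $t\le t_1$, $y_0$ and $u$. Gronwall's inequality compares this solution with the target. The $N$ ring opinions are bounded independently of $n$, so their contribution to the mean tends to zero, as does the informed fraction. $\square$

By Lemma 8, this covers every model $\dot y=g(y,u)$ that satisfies the inward sign condition, up to a constant change of time scale on the region $|y|\le\eta_0y^s(u)$.

**Example 1.** In [1], raising the social effort breaks a deadlock. With a small informed minority it can also restore one. Fix $0<\eta<1$ and a frequency $\omega$, and take

$$g(y,u)=y\big(\eta^2y^s(u)^2\sin\omega u-y^2\big).$$

Apply Lemma 8 and Theorem 1 with $k=1$ and small $\varepsilon$. At each $u\in\mathcal I$ with $\sin\omega u=1$, the small-world network has exactly three equilibria. Two of them are stable, with group opinions near $\pm\eta y^s(u)$. At each $u\in\mathcal I$ with $\sin\omega u=-1$, it has exactly one equilibrium, which is stable and has group opinion near zero. For large $\omega$, the group thus alternates between decision and deadlock as many times as we like while the effort increases. $\square$

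## VIII. Conclusions and perspectives

When the informed share vanishes, the uninformed pitchfork bounds the group opinion, and some branch of equilibria must span the range of efforts. We have shown that these are the only restrictions on limiting decision diagrams. On suitable small-world graphs, the placement of the informed agents can select any feasible diagram to a prescribed accuracy, and their preferences can create and unfold any scalar organizing center of finite codimension.

The construction has limitations. The graphs are dense, the preferences may be strong and take many values, and we give no explicit bounds on $w$, $r$ or $N$. We do not know whether the classification survives with bounded degrees, or with only the three preference values of the honeybee model. Another open direction is the realization of population-level models with several state variables, where the gradient structure of undirected networks imposes further constraints.
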